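# A Short Proof for Linear-Time Representative Subset Selection From Data Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Selecting a representative subset of a data stream within a budget is commonly modeled as monotone submodular maximization under a knapsack constraint. A recent paper [1] gives two linear-time guarantees for this problem. One pass yields ratio $1/8-\epsilon$ with $O(n)$ queries and $O(k\log\frac1\epsilon)$ space. Three passes yield ratio $1/2-\epsilon$ with $O(\frac n\epsilon\log\frac1\epsilon)$ queries and $O(\frac k\epsilon\log\frac1\epsilon)$ space. Here $n$ is the length of the stream and $k$ is the largest size of a feasible set. The proof uses two algorithms and eight lemmas. We derive both guarantees from one algorithm and one lemma, proved by a short induction on the stream. The argument also gives more: ratio $1/4$ in one pass with $O(n)$ queries and $O(k)$ space, and the $(1/2-\epsilon)$ guarantee in two passes.

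**CCS Concepts:** Theory of computation → Streaming, sublinear and near linear time algorithms; Approximation algorithms analysis.

**Keywords:** streaming algorithm, submodular maximization, knapsack constraint, data summarization

## 1 Introduction

Tasks such as document summarization [12] and influence maximization [9] ask for a small subset of a large dataset, under an objective with diminishing returns. When elements have costs, this is monotone submodular maximization subject to a knapsack constraint (the **SMKC** problem). The standard streaming method keeps one candidate solution for each of several density thresholds. In the algorithms of [5, 7], the number of thresholds grows with the budget $B$.

The authors of [1] removed this dependence. Their first algorithm, OneStream, estimates the optimum from an infeasible set whose oldest blocks are periodically deleted. Their second, MultiStream, uses the estimate to choose a short list of thresholds. Five lemmas analyze the estimate and three more analyze the thresholds. This suggests two questions:

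- Can the threshold algorithm supply its own estimate of the optimum?
- Can one argument prove both the single-pass and the multi-pass guarantee?

### 1.1 Our Contributions

We answer both questions with one deterministic algorithm, WindowStream.

- Its first pass, with a fixed parameter, has ratio $1/4$ using $O(n)$ queries and $O(k)$ space. This implies the guarantee of [1, Theorem 4.6].
- With two passes, it has ratio $1/2-\epsilon$ using $O(\frac n\epsilon\log\frac1\epsilon)$ queries and $O(\frac k\epsilon\log\frac1\epsilon)$ space. This implies the guarantee of [1, Theorem 5.4].

Costs may be arbitrary nonnegative reals, neither $n$ nor $k$ has to be known, and only feasible sets are queried. The constant in the single-pass query bound is worse: we use up to 25 queries per element, whereas OneStream uses two.

The whole proof is in Section 4 and invokes no earlier result. The theorems of [1] are phrased for that paper's own algorithms, so Appendix A also verifies them in that form. Section 4 does not depend on the appendix.

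### 1.2 Challenges and Techniques

The first difficulty is that the optimum is unknown. We keep only the thresholds in a window determined by the best value found so far. A threshold that enters the window late has missed a prefix of the stream. But that prefix is a shorter stream on which the same algorithm found little value, so *by induction it contains little value*. This step replaces the separate estimator and the whole analysis of its deletions (Lemmas 4.1–4.5 of [1]).

The second difficulty is that a candidate may fill up before the optimal elements arrive. In [1], the analyzed threshold is defined from the optimum, and Lemmas 5.1–5.3 treat five cases. We define it from *the value the algorithm attains*. The candidate then cannot fill up, because it would otherwise exceed that value. What remains is one inequality, evaluated in two cases.

**Table 1: Streaming algorithms for the SMKC problem.** Bounds involving $B$ assume that costs are at least 1.

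| Passes | Reference | Ratio | Space | Queries |
|---|---|---|---|---|
| 1 | [7] | $1/3-\epsilon$ | $O(\frac B\epsilon\log B)$ | $O(\frac n\epsilon\log B)$ |
| 1 | [1] | $1/8-\epsilon$ | $O(k\log\frac1\epsilon)$ | $O(n)$ |
| 1 | [4] | $1/2-\epsilon$ | $O_\epsilon(k)$ | $O_\epsilon(n)$ |
| 1 | Theorem 4.2(a) | $1/4$ | $O(k)$ | $O(n)$ |
| 2 | [5] | $1/2-\epsilon$ | $O(\frac k\epsilon\log B)$ | $O(\frac n\epsilon\log B)$ |
| 3 | [1] | $1/2-\epsilon$ | $O(\frac k\epsilon\log\frac1\epsilon)$ | $O(\frac n\epsilon\log\frac1\epsilon)$ |
| 2 | Theorem 4.2(b) | $1/2-\epsilon$ | $O(\frac k\epsilon\log\frac1\epsilon)$ | $O(\frac n\epsilon\log\frac1\epsilon)$ |

## 2 Related Work

### 2.1 Algorithms for a Knapsack Constraint

Offline, Sviridenko [13] obtained the optimal ratio $1-1/e$. In one pass, ratios $1/3-\epsilon$ and $4/11-\epsilon$ were obtained in [7], and $2/5-\epsilon$ in [6]. Han et al. [5] reached $1/2-\epsilon$ in two passes. Augmenting a candidate by one element, and analyzing this through the costliest optimal element, is the Greedy+Max idea of Yaroslavtsev, Zhou and Avdiukhin [14]. Our threshold test and augmentation pass are those of MultiStream [1]. Treating separately an optimal element that uses nearly the whole budget follows [1, 11].

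Hajiaghayi, Mittal and Monemizadeh [4, Theorem 1.8] recently obtained $1/2-\epsilon$ in one pass, with $O_\epsilon(k)$ space and $O_\epsilon(1)$ queries per element. For fixed $\epsilon$, this is asymptotically stronger than the results here. However, their space constant comes from Ramsey's theorem, and their statement does not give the dependence on $\epsilon$ in [1]. We compare only with that statement, and claim no priority over its proof for the handling of an unknown optimum.

### 2.2 Threshold Methods and Linear-Time Algorithms

Running geometrically spaced thresholds in parallel is the Sieve-Streaming method [2]. The closest relative of our window is Sieve-Streaming++ of Kazemi et al. [8], for a cardinality constraint. It uses the best value found so far to discard low thresholds and to bound the size of each candidate, and we borrow both ideas. Its thresholds extend high enough that no eligible element is missed, which costs a factor $\log k$ in queries. We truncate the window from above and bound the loss by induction.

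Kuhnle [10] and Li et al. [11] estimate the optimum in linear time by growing an infeasible set. The former treats a cardinality constraint in a stream, and the latter a knapsack constraint offline. OneStream combines the acceptance rule of [11] with deletions as in [10]. Those deletions already exploit the small value of an early part of the stream, which is bounded there by a geometric series.

## 3 Problem Statement

The elements of a set $\mathcal N$ of size $n$ arrive in arbitrary order. We write $S+u$ for $S\cup\{u\}$ and $f(u\mid S)$ for $f(S+u)-f(S)$.

**Definition 3.1.** A function $f:2^{\mathcal N}\to\mathbb R_{\ge0}$ is *monotone submodular* if $f(u\mid X)\ge f(u\mid Y)\ge0$ whenever $X\subseteq Y$ and $u\notin Y$.

Such a function is subadditive: $f(X\cup Y)\le f(X)+f(Y)$. We do not require $f(\emptyset)=0$.

Each element has a cost $c(u)\ge0$. A set $S$ is *feasible* if $c(S)=\sum_{u\in S}c(u)\le B$, and the SMKC problem asks for a feasible set of maximum value. We denote an optimal set by $O$ and the largest size of a feasible set by $k$.

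We drop elements costing more than $B$ and divide the other costs by the known budget. Hence we assume **$B=1$ and $0\le c(u)\le1$**. (If $B=0$, all remaining costs are zero and we simply set $B=1$.) As in [1], time is measured in queries to $f$ and space in stored elements.

## 4 The Streaming Algorithm

### 4.1 Algorithm Design

WindowStream keeps the best feasible set $L$ seen so far, a window $P$ of thresholds, and a candidate $A_\rho$ for each $\rho\in P$. Both passes use the following step.

> **Offer($e$):** replace $L$ by a feasible set of maximum value among $L$, $\{e\}$, and the sets $A_\rho+e$ for $\rho\in P$.

**Algorithm 1: WindowStream($\delta$), for $0<\delta\le1/6$**

```
1  L ← ∅;  P ← ∅
2  for each element e of the first pass do
3      Offer(e)
4      P ← the integer powers of 1+δ lying in [f(L), f(L)/δ²]
       (set A_ρ ← ∅ when ρ enters P; discard A_ρ when ρ leaves P)
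5      for each ρ ∈ P do
6          if c(A_ρ + e) ≤ 1 and f(e | A_ρ) ≥ ρ·c(e) then A_ρ ← A_ρ + e
7  L₁ ← L                                      (single-pass output)
8  for each element e of the second pass do Offer(e)
9  L₂ ← L                                      (two-pass output)
```

### 4.2 Theoretical Analysis

Let $v_1=f(L_1)$ and $v_2=f(L_2)$. The value $f(L)$ never decreases, and every candidate satisfies

$$\rho\,c(A_\rho)\le f(A_\rho)\le f(L). \tag{1}$$

The left inequality follows by summing the tests in Line 6. The right one holds because every set formed in Line 6 was just considered in Line 3 (as $\{e\}$, if $\rho$ is new).

Every singleton has value at most $v_1$. So by (1) and subadditivity, the final candidates satisfy

$$f(A_\rho+e)\le2v_1\ \text{ for all } e,\qquad\text{and hence}\qquad v_1\le v_2\le2v_1. \tag{2}$$

**Lemma 4.1.** *On every stream, $f(O)\le v_2+(1+6\delta)v_1\le4v_1$.*

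*Proof.* The second inequality follows from (2) and $\delta\le1/6$. We prove the first by strong induction on $n$. It is clear if $O=\emptyset$, which covers $n=0$. If $v_1=0$, then $f(O)=0$ by subadditivity. So assume $O\neq\emptyset$ and $v_1>0$.

*The threshold.* Let $o$ be a costliest element of $O$, and put

$$r=1-c(o),\qquad s=\begin{cases}r&\text{if }r\ge\delta,\\ 1/2&\text{if }r<\delta.\end{cases}$$

Let $\rho$ be the integer power of $1+\delta$ with $v_1\le\rho s<(1+\delta)v_1$. Since $\delta\le s\le1$, we have $v_1\le\rho\le v_1/\delta^2$, so $\rho$ lies in the final window. Let $A$ be its final candidate. By (1), $c(A)\le v_1/\rho\le s$. Every $u\in O\setminus\{o\}$ has $c(u)\le\min\{1-r,r\}\le1-s$, and therefore fits into $A$.

*Early elements.* Let $E$ consist of the elements whose first-pass iteration ends with $f(L)<\delta^2\rho$. This is a prefix of the stream, and it is proper because $v_1\ge\delta^2\rho$. If $E\ne\emptyset$, the first pass on the stream $E$ returns a value below $\delta^2\rho$. As $O\cap E$ is feasible, the induction hypothesis then gives $f(O\cap E)\le4\delta^2\rho$. Whether or not $E$ is empty, adding $O\cap E$ to any set thus raises its value by at most $4\delta^2\rho$.

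*Later elements.* In every iteration after $E$, Line 4 sees $\delta^2\rho\le f(L)\le v_1\le\rho$, so $\rho\in P$. Hence each $u\in O\setminus(E\cup A\cup\{o\})$ was tested against a subset of $A$ and rejected although it fit. By submodularity, $f(u\mid A+o)\le\rho\,c(u)$. These elements cost at most $r$ in total. Adding them and $O\cap E$ to $A+o$ produces a superset of $O$, so

$$f(O)\le f(A+o)+\rho\,(r+4\delta^2). \tag{3}$$

It remains to bound the two terms.

- If $r\ge\delta$, then $c(A)\le r$, so $A+o$ is feasible and Line 8 gives $f(A+o)\le v_2$. Also $\rho(r+4\delta^2)\le\rho r(1+4\delta)\le(1+\delta)(1+4\delta)v_1\le(1+6\delta)v_1$.
- If $r<\delta$, then $f(A+o)\le2v_1\le v_2+v_1$ by (2). Also $\rho\le3v_1$ and $r+4\delta^2\le2\delta$, so $\rho(r+4\delta^2)\le6\delta v_1$.

In both cases (3) gives the claim. ∎

**Theorem 4.2.** *WindowStream returns feasible sets with the following guarantees.*

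*(a) For $\delta=1/6$, one pass gives $f(L_1)\ge f(O)/4$, using $O(n)$ queries and $O(k)$ space.*

*(b) For $0<\epsilon\le1/2$ and $\delta=\epsilon/3$, two passes give $f(L_2)\ge(1/2-\epsilon)f(O)$, using $O(\frac n\epsilon\log\frac1\epsilon)$ queries and $O(\frac k\epsilon\log\frac1\epsilon)$ space.*

*Proof.* The ratio in (a) is stated in Lemma 4.1. For (b), the lemma and $v_1\le v_2$ give $f(O)\le(2+2\epsilon)v_2$, and $1/(2+2\epsilon)\ge1/2-\epsilon$.

At all times, $|P|\le1+\log_{1+\delta}\delta^{-2}=O(\frac1\delta\log\frac1\delta)$. For $\delta=1/6$ this gives $|P|\le24$. The algorithm stores $|P|+1$ feasible sets with their values, and each set has at most $k$ elements. A call to Offer makes at most $|P|+1$ queries, and Line 6 reuses the answers. ∎

## 5 Conclusion

Both linear-time guarantees of [1] follow from one inequality. Applied to a prefix of the stream, it justifies the short window of thresholds. Applied to the whole stream, it gives both approximation ratios. Our contribution is this simpler proof, and we have not evaluated the algorithm experimentally.

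## A The Original Algorithms

This appendix is not needed for Theorem 4.2. It proves the guarantees for the specific algorithms of [1]. Fix an integer $h\ge2$ and put $\gamma=1/(2^h-2)$.

### A.1 OneStream

OneStream stores a set $Q$, ordered by arrival and divided into blocks. It appends $e$ when $f(e\mid Q)\ge c(e)f(Q)$. A block closes once its cost reaches 1, and when $2h$ closed blocks are stored, the oldest $h$ are deleted. The output $Q^*$ is $Q$ if $Q$ is feasible. Otherwise it is the better of the longest feasible suffix of $Q$ and the best singleton. This takes $O(n)$ queries and $O(hk)$ space.

We combine weights fixed at arrival, as in [3], with the suffix argument of [10, 11]. Let $U$ be the set of all accepted elements, and let $w(e)=f(e\mid Q)$ at the time $e$ is accepted. Submodularity gives

$$f(U)\le f(\emptyset)+w(U),\qquad f(T)\ge f(\emptyset)+w(T)\quad\text{for all }T\subseteq Q.$$

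By the acceptance test, any suffix $T$ of $Q$ with $c(T)\ge1$ has $w(T)\ge f(Q\setminus T)\ge w(Q\setminus T)$. Thus each closed block at least doubles the stored weight, and a deletion of weight $x$ leaves weight at least $(2^h-1)x$.

It follows by induction that $w(U\setminus Q)\le\gamma\,w(Q)$. Indeed, each deletion after the first removes exactly what the previous one left. So after a deletion of weight $x$, the total deleted weight is at most $\gamma x+x=\gamma(2^h-1)x$.

If the final $Q$ is infeasible, its shortest infeasible suffix $T$ satisfies $f(\emptyset)+w(Q)\le2f(T)\le4f(Q^*)$. Every rejected element $u$ has $f(u\mid U)\le c(u)f(U)$, so $f(O)\le2f(U)$. Whether or not $Q$ is feasible, we obtain

$$f(O)/2\le f(U)\le(1+\gamma)\min\{f(Q),\,4f(Q^*)\}. \tag{4}$$

The ratio is therefore at least $\frac18\bigl(1-\frac1{2^h-1}\bigr)$. This is at least $\frac18-\epsilon$ when $h\ge\log_2\frac1{8\epsilon}+1$, which proves [1, Theorem 4.6].

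### A.2 MultiStream

Let $\epsilon<1/2$. MultiStream runs OneStream and then fixes $P$ as the integer powers of $1/(1-\epsilon)$ in

$$\bigl[(1-\epsilon)f(Q^*)/2,\ (1+2\gamma)f(Q)/\epsilon\bigr].$$

Its second pass builds the candidates by the test in Line 6, and its third pass tries every feasible $A_\rho+e$. Its output value $v$ is at least the value of each of these sets and of $Q^*$. By (4), $f(Q)\le f(U)\le6f(Q^*)$, so $|P|=O(\frac1\epsilon\log\frac1\epsilon)$. The query and space bounds follow.

Suppose that $v<(1/2-\epsilon)f(O)$. By (4), $v>0$. If $Q$ were feasible, nothing would have been deleted, and $v\ge f(U)\ge f(O)/2$. So $Q$ is infeasible, and $v$ is at least the value of every singleton.

Define $o,r,s$ as in Lemma 4.1, with $\epsilon$ in place of $\delta$. Take the power $\rho$ with $v\le\rho s<v/(1-\epsilon)$. Then $v\le\rho\le f(O)/(2\epsilon)$, so $\rho\in P$ by (4). No prefix is missed, so the argument for (3) gives $f(O)\le f(A_\rho+o)+\rho r$.

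The right side is at most $v+v/(1-\epsilon)$ if $r\ge\epsilon$, and at most $2v+4\epsilon v$ otherwise. In both cases $f(O)\le(2+4\epsilon)v<f(O)$, a contradiction. This proves [1, Theorem 5.4].
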